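# Opacity-Enforcing Synthesis Is Undecidable When the Observer Knows Both Players' Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study opacity enforcement in a finite turn-based game between a controller (P1) and an opponent (P2), watched by one passive observer. Both players have perfect information. P1's randomized strategy is public, and P2 colludes with the observer by disclosing her strategy before the play. The observer must never be certain that the current state is secret. We prove that the existence of such a strategy for P1 is undecidable, already in deterministic arenas. The problem is $\Pi^0_1$-complete when P1 has no other task, $\Sigma^0_1$-complete when he must also reach a goal surely, and $\Sigma^1_1$-complete when he must reach it almost surely. The lower bounds need only an opponent who counts her turns and intervenes once. If the arena is deterministic and the secret is absorbing, the problem is decidable, and the almost-sure version has a maximally permissive finite-memory solution whenever it has any solution. Adding a publicly visible coin makes it undecidable even when the secret is the completion of the task.

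## I. Introduction

A system is opaque if every secret behavior has an innocent explanation, that is, a non-secret behavior with the same observation [2], [3]. Which explanations are credible depends on what the observer knows about the controller (see the overview by Yin [4]). If he knows only the uncontrolled system, his beliefs can be computed first and a controller chosen afterwards [5]. If the controller is public, explanations must come from the closed loop that is still being designed. Dubreil *et al.* [6] resolved this circularity for a class that includes all fully observing supervisors, and computed a maximally permissive finite-state solution. Later work treats public nondeterministic supervisors [7], attackers who see the enabled inputs [8], and attackers who overhear control decisions [9]. In this literature, the recognized obstacle to decidability is a controller whose observations are incomparable with the observer's [4], [9].

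Shi *et al.* [1] introduced a third party: an opponent P2 who plays against the controller P1 and tries to expose his secret to the observer. They solve this game for deterministic arenas and absorbing secrets, and they name stochastic games and other information structures as open directions. Their observer knows neither player's strategy.

This paper investigates the same game under two standard security assumptions. First, the defense is public, as it is whenever a known algorithm produces it from a known model. Second, colluding parties may agree on a plan in advance. P2 still cannot send messages during the play. We obtain the following results.

- **Synthesis is undecidable in deterministic arenas with current-state secrets**, although P1 sees everything (Theorem 1). We determine the exact degree of each version. Some arenas have solutions but no computable solution.
- **With chance moves, it is undecidable even for an absorbing secret** that coincides with P1's goal (Theorem 2).
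- **It is decidable when the arena is deterministic and the secret is absorbing** (Theorem 3). These are the two modeling assumptions of [1], and by the first two results neither can be dropped.
- **It is decidable for any secret in a deterministic arena** if P2's shared strategy comes from a given finite list of finite-memory strategies (Theorem 4).

An insider who shares a strategy with an observer is the threat behind Wittbold and Johnson's nondeducibility on strategies [10]. Cassez *et al.* [11] showed that *verifying* that property is EXPSPACE-complete. In epistemic logic, knowledge of strategies is called the informed semantics [12]. Distributed synthesis under it is undecidable [13], but that result uses several imperfectly informed agents and general epistemic specifications. Numerical opacity thresholds are undecidable through probabilistic automata [14]. Our lower bounds need one perfectly informed controller, one observer, and the plain qualitative definition of opacity.

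## II. Preliminaries and Problem Formulation

### A. Preliminaries

*Notations.* We write $u\le v$ if $u$ is a prefix of $v$, and $u<v$ if it is a proper prefix. The classes $\Sigma^0_1$ and $\Pi^0_1$ consist of the recursively enumerable sets and their complements. The class $\Sigma^1_1$ is the first existential level of the analytical hierarchy [15].

**Definition 1 (Arena).** An arena $G=(S_1\cup S_2,E,s_0,O,X,R)$ consists of

- a finite directed multigraph with states $S=S_1\cup S_2$ and edges $E$, where player $i$ picks the outgoing edge at states of $S_i$;
- an initial state $s_0$;
- an observation function $O:E\to\Omega$;
- a set $X\subseteq S$ of secret states;
- a set $R$ of goal states, all of them *terminal*, meaning without outgoing edges.

The secret is *absorbing* if no edge leads from $X$ to $S\setminus X$.

Such arenas are called deterministic. Chance states appear only in Theorem 2. Secrets and tasks given by deterministic finite automata fit Definition 1 after taking a product. In particular, stopping the game of [1] at the first acceptance gives the case $X=R$.

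A *play* $\rho$ is a finite path from $s_0$. Its length is $|\rho|$, its observation is $O(\rho)\in\Omega^{|\rho|}$, and it is *secret* if its last state is in $X$. A strategy $\pi_i$ assigns a distribution on outgoing edges to each play at which player $i$ moves. The set of plays of positive probability is $\mathsf{Plays}(\pi_1,\pi_2)$.

A *strategy tree* is a nonempty prefix-closed set of plays that contains every successor where P2 moves and at least one successor where P1 moves. The tree of $\pi_1$ is $\mathcal T(\pi_1)=\bigcup_{\pi_2}\mathsf{Plays}(\pi_1,\pi_2)$, and every strategy tree arises in this way.

The strategy $\pi_1$ is *sure winning* if its tree is finite and all its leaves end in $R$. It is *almost-sure winning* if $R$ is reached with probability one against every $\pi_2$.

### B. Problem formulation

The observer knows $G$, $\pi_1$ and $\pi_2$. During the play he sees only $O(\rho)$.

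**Definition 2 (Collusion-proof strategy).** A strategy $\pi_1$ is *opaque against* $\pi_2$ if every secret play in $\mathsf{Plays}(\pi_1,\pi_2)$ has the same observation as some non-secret play in $\mathsf{Plays}(\pi_1,\pi_2)$. It is *collusion-proof* if it is opaque against every $\pi_2$.

For $\theta<1$, the strategy is *$\theta$-opaque* if, for every $\pi_2$ and every $w\in\Omega^*$, the secret plays carry at most a fraction $\theta$ of the total probability of the plays with observation $w$.

Every $\theta$-opaque strategy is collusion-proof.

**Problem 1.** Given an arena, decide whether P1 has a collusion-proof strategy. In the version **Safe** there is no further requirement. In **Sure** the strategy must be sure winning, and in **Almost-Sure** it must be almost-sure winning.

## III. Main Results

We first describe solutions by their trees. We then simulate a queue machine by an arena, which gives the negative results. Finally we treat the decidable cases.

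### A. Trees of solutions

**Definition 3 (Forcing).** Fix a strategy tree $\mathcal T$. A play $x\in\mathcal T$ *forces* a word $w$, written $x\Vdash w$, if either

- $O(x)=w$ and $x$ is not secret; or
- $O(x)<w$, $x$ is not terminal, and $w$ is forced by some successor of $x$ in $\mathcal T$ (if P1 moves) or by every successor of $x$ (if P2 moves).

The tree is *valid* if every $\rho\in\mathcal T$ has a prefix that forces $O(\rho)$. It is *live* if, from every play in $\mathcal T$, P1 can guarantee reaching $R$ in finitely many steps while staying in $\mathcal T$.

**Lemma 1.** *A strategy is collusion-proof if and only if its tree is valid.*

*Proof.* Suppose the tree is valid. Let $\rho\in\mathsf{Plays}(\pi_1,\pi_2)$, and let $x\le\rho$ force $O(\rho)$. Extend $x$ by a forcing successor where P1 moves, and by any edge in the support of $\pi_2$ where P2 moves. This leads to a non-secret play in $\mathsf{Plays}(\pi_1,\pi_2)$ with observation $O(\rho)$.

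Conversely, suppose no prefix of $\rho\in\mathcal T$ forces $w=O(\rho)$. Then $\rho$ is secret. Let $\pi_2$ follow $\rho$ on its proper prefixes. At any other play that is shorter than $w$ and does not force $w$, let it choose a successor that does not force $w$. By induction on length, no play in $\mathsf{Plays}(\pi_1,\pi_2)$ forces $w$. Hence all of its plays with observation $w$ are secret, and $\rho$ is one of them. ∎

**Lemma 2.** *A strategy tree is the tree of some almost-sure winning strategy if and only if it is live.*

*Proof.* Suppose P1 cannot guarantee $R$ from $\rho\in\mathcal T$. Then P2 follows $\rho$, which occurs with positive probability, and afterwards keeps the play among those from which P1 cannot guarantee $R$.

If $\mathcal T$ is live, rank each play by the least number of steps in which P1 can guarantee $R$. At a play of length $n$, let P1 take a rank-decreasing edge with probability at least $1-2^{-n-1}$, and give positive probability to every other successor in $\mathcal T$. Every move of P2 decreases the rank. By the Borel–Cantelli lemma, almost surely all but finitely many moves decrease the rank. So the play ends in $R$ almost surely. ∎

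### B. Undecidability

We use a variant of Post's queue machines.

**Definition 4 (Queue machine).** A queue machine $M$ has a finite state set $Q$ and a finite alphabet $\Gamma$. A *rule* is a pair $(L,q)$, where $L\subseteq\Gamma^+$ is a nonempty regular language and $q\in Q\cup\{\mathsf{acc}\}$. The machine has an initial rule $r_0=(L_0,q_0)$ with $q_0\in Q$, and a partial map $\delta$ from $Q\times\Gamma$ to rules.

A *run* is a sequence $(r_0,u_0),(r_1,u_1),\dots$ with $r_i=(L_i,q_i)$, $u_i\in L_i$, and
$$r_i=\delta(q_{i-1},a_i)\qquad(i\ge1),$$
where $a_i$ is the $i$-th letter of $u_0\cdots u_{i-1}$. A run is *accepting* if it ends with $q_i=\mathsf{acc}$. It is *complete* if it is accepting or infinite. The machine is *finitary* if the languages of all its rules are finite.

Thus each step removes one letter from the queue and appends one nonempty block.

Let $\Omega=\Gamma\cup\{\bullet,\#_0,\#_1\}$. We call $\#_0$ and $\#_1$ *headers*, and read their indices modulo 2. For $u\in\Gamma^*$, let $\langle u\rangle$ be obtained by replacing each letter $a$ with $a\bullet\bullet\,\bullet$.

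**Definition 5 (The arena $G_M$).** For each rule $r=(L,q)$ of $M$ and each $c\in\mathbb Z/2$, take a separate copy of a nondeterministic automaton for $\langle L\rangle$, called a *writer*. It has one initial state $\mathsf{in}(r,c)$ and one final state $\mathsf{out}(r,c)$. It has no empty transitions and no transition out of the final state, and every state lies on an accepting path.

The arena consists of the writers and the following edges, where $r=(L,q)$ in the rows for $\mathsf{fork}$ and $\mathsf{out}$.

| From | Observation | To |
|---|---|---|
| $s_0$ | $\#_0$ | $\mathsf{in}(r_0,0)$ or $\mathsf{read}(q_0,0)$ |
| $\mathsf{read}(q,c)$ | any of $\bullet,\#_0,\#_1$ | itself |
| $\mathsf{read}(q,c)$ | $a\in\Gamma$ with $\delta(q,a)$ defined | $\mathsf{gate}(\delta(q,a),c+1)$ |
| $\mathsf{gate}(r,c)$ | $\bullet$ | $\mathsf{fork}(r,c)$ ("pass") or $\mathsf{idle}(c)$ ("cut") |
| $\mathsf{fork}(r,c)$ | $\bullet$ | $\mathsf{wait}(r,c)$ or, if $q\ne\mathsf{acc}$, $\mathsf{read}(q,c)$ |
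| $\mathsf{wait}(r,c)$, $\mathsf{idle}(c)$ | any symbol | itself |
| $\mathsf{wait}(r,c)$ | $\bullet$ then $\#_c$ | $\mathsf{in}(r,c)$ |
| $\mathsf{idle}(c)$ | $\bullet$ then $\#_c$ | $\mathsf{ok}$ |
| $\mathsf{out}(r,c)$, $q\neq\mathsf{acc}$ | $\#_{c+1}$ | $\mathsf{end}$ |

An entry with two successive symbols denotes a path through a fresh state. P2 owns the gates and P1 owns all other states. The non-secret states are $s_0$, $\mathsf{ok}$ and the writer states. All terminal states are goals.

The *level* of a play is its number of visits to gates. The component $c$ always equals the level modulo 2. The states $s_0$, $\mathsf{read}$, $\mathsf{gate}$ and $\mathsf{fork}$ form the *trunk*, and we regard $s_0$ as the fork of level 0. For $k\geq 0$, let $\pi^k$ be the strategy of P2 that passes at her first $k$ turns and cuts at the next one.

No single play simulates $M$. The simulation is carried by a chain of explanations. A writer of level $i$ explains block $i$ and then enters the secret state $\mathsf{end}$. That play needs an explanation from level $i+1$, where the trunk has read exactly one more letter. The threat of a cut prevents P1 from supplying it from a lower level.

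**Lemma 3.** *If $M$ has a complete run, then P1 has a $\tfrac34$-opaque, almost-sure winning strategy in $G_M$ that uses only fair coins. If the run is accepting, the strategy is sure winning.*

*Proof.* Let $w=\#_0\langle u_0\rangle\#_1\langle u_1\rangle\#_2\cdots$. Let $t_i$ be the position of the header preceding $\langle u_i\rangle$. P1 always emits the next symbol of $w$, and resolves his remaining choices as follows.

- At a fork with two edges, he tosses a fair coin.
- In a $\mathsf{wait}$ or $\mathsf{idle}$ state of level $i$, he loops until time $t_i-2$ and then leaves by $\bullet\,\#_i$.
- In a writer of level $i$, he follows a fixed accepting path for $\langle u_i\rangle$.

These instructions can be carried out. The trunk reads $a_1,a_2,\dots$ and so applies the rules of the run. For $i\ge1$ the factor $a_i\bullet\bullet\,\bullet$ ends before position $t_i$, so the $\mathsf{wait}$ and $\mathsf{idle}$ states of level $i$ are entered by time $t_i-2$.

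A play that is cut at level $i$ ends in $\mathsf{ok}$ at time $t_i$. A play that leaves the trunk at the fork of level $i$ is non-secret from time $t_i$ to the end of $\langle u_i\rangle$. It stops there if $q_i=\mathsf{acc}$, and at time $t_{i+1}$ otherwise. At each fork the trunk is left with probability at least $\frac12$, so the strategy is almost-sure winning. For an accepting run its tree is finite.

Fix $\pi_2$ and a time $n\ge1$ reached with positive probability. All plays of length $n$ have the same observation. Let $j$ be the largest index with $t_j\le n$.

If $n>t_j$ or $j=0$, every play of length $n$ passes through the fork of level $j$. From there the play is in the level-$j$ writer at time $n$ with probability at least $\frac12$.

If $n=t_j$ and $j\ge1$, every play of length $n$ passes through the fork of level $j-1$. From there it reaches the next gate with probability $\frac12$. After a cut it is non-secret at time $n$, and after a pass it is non-secret at time $n$ with probability at least $\frac12$.

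In both cases the non-secret plays carry at least a quarter of the probability. ∎

**Lemma 4.** *Let $\pi_1$ be opaque against every $\pi^k$ in $G_M$. Suppose that $M$ is finitary or that $\pi_1$ is almost-sure winning. Then $M$ has a complete run that is computable from any enumeration of $\mathcal T(\pi_1)$. If this tree is finite, the run is accepting.*

*Proof.* Write $\mathcal T=\mathcal T(\pi_1)$. Let $N_i$ be the set of observations of level-$i$ plays in $\mathcal T$ that end in a writer. Let $C_i$ be the corresponding set for plays that end in $\mathsf{ok}$. Definition 5 gives the following fact.

> **(H)** In a word of $N_i\cup C_i$, the last header is $\#_i$, and it does not immediately follow another header. Words of $C_i$ end with this header.

A play of $\mathcal T$ that ends in a writer or in $\mathsf{end}$ is consistent with $\pi^k$ exactly when its level is at most $k$. One that ends in $\mathsf{ok}$ is consistent with $\pi^k$ exactly when its level is $k+1$. Opacity against $\pi^k$ therefore says that
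$$V_k:=O\big(\mathsf{Plays}(\pi_1,\pi^k)\big)=\{\varepsilon\}\cup N_0\cup\dots\cup N_k\cup C_{k+1}.\tag{1}$$
The set $V_k$ is prefix-closed.

We construct the run step by step. After $i$ steps, put $v_i=\#_0\langle u_0\rangle\#_1\cdots\langle u_{i-1}\rangle\#_i$. We maintain the invariant
$$v_i\in N_i,\quad\text{and no proper extension of }v_i\text{ lies in }N_0\cup\dots\cup N_{i-1}.\tag{2}$$
For $i=0$, the word $\#_0$ lies in $V_0$. By (H) it is not in $C_1$, so it is in $N_0$.

Assume (2), and take a level-$i$ play in $\mathcal T$ with observation $v_i$ that ends in a writer. Writer edges carry no headers, so the play has just entered that writer. Its trunk portion applied $\delta$ to the first $i$ letters of $\Gamma$ in $v_i$, which are $a_1,\dots,a_i$. Hence the next rule $r_i$ of the run is defined, and this writer belongs to $r_i$.

The play extends within $\mathcal T$ to the final state of the writer. If $M$ is finitary, this holds because the writer is acyclic. If $\pi_1$ is almost-sure winning, it holds because there is no other route to a goal. The extension emits $\langle u_i\rangle$ for some $u_i\in L_i$. If $q_i=\mathsf{acc}$, the run is accepting and we stop.

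Otherwise the play continues to $\mathsf{end}$ with observation $v_{i+1}$, so $v_{i+1}\in V_{i+1}$. By (2), this word is not in $N_0\cup\dots\cup N_{i-1}$. By (H), it is in neither $N_i$ nor $C_{i+2}$. So (1) gives $v_{i+1}\in N_{i+1}$.

Suppose a proper extension of $v_{i+1}$ lies in $N_0\cup\dots\cup N_i\subseteq V_i$. By prefix closure, $v_{i+1}o\in V_i$ for some symbol $o$. By (1) and (2), $v_{i+1}o\in N_i\cup C_{i+1}$. There are two cases.

- If $o$ is a header, it immediately follows a header, contrary to (H).
- If $o$ is not a header, the last header is $\#_{i+1}$, which excludes $N_i$. The word does not end with a header, which excludes $C_{i+1}$.

This proves (2) for $i+1$.

Each step only searches $\mathcal T$ for a play of a prescribed form, so the run is computable from an enumeration. An infinite run requires plays of every level, and hence an infinite tree. ∎

**Theorem 1.** *For deterministic arenas with arbitrary sets of secret states, the following hold.*

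1. *Safe is $\Pi^0_1$-complete, Sure is $\Sigma^0_1$-complete, and Almost-Sure is $\Sigma^1_1$-complete.*
2. *No algorithm separates the arenas that have a sure winning, $\frac34$-opaque strategy using only fair coins from those that have no collusion-proof strategy.*
3. *Some arena has a solution to Almost-Sure but no computable collusion-proof strategy. Some arena has a solution to Almost-Sure but no hyperarithmetical one.*

*The lower bounds in 1, and statements 2 and 3, remain true if opacity is required only against the strategies $\pi^k$.*

*Proof.* **Upper bounds.** The validity condition for plays of length at most $n$ depends only on the first $n$ steps of the tree. By König's lemma, a valid tree exists if and only if a valid truncated tree exists for every $n$. With Lemma 1, this puts Safe in $\Pi^0_1$. Sure is in $\Sigma^0_1$ by enumerating finite trees. Validity and liveness are arithmetical properties of a tree, so Lemmas 1 and 2 put Almost-Sure in $\Sigma^1_1$.

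**Programs as queue machines.** Counter programs with increment and test-and-decrement instructions compute all partial computable functions [16]. We also allow the instructions *accept*, *abort*, and *guess*, which adds an arbitrary bit or an arbitrary natural number to a counter.

Such a program is simulated by a queue holding one letter $x_j$ for each unit of counter $j$, some filler letters, and a final marker $\dashv$. Initially the queue is $\dashv$. Each instruction makes one pass, appending every letter it removes, with these exceptions.

- Test-and-decrement replaces the first $x_j$ by a filler and records whether it found one.
- On removing $\dashv$, an increment appends $x_j{\dashv}$.
- On removing $\dashv$, a guess appends a word of $\{{\dashv},\,x_j{\dashv}\}$ or of $x_j^*{\dashv}$.
- Accept enters $\mathsf{acc}$, and abort leaves $\delta$ undefined.

Complete runs correspond effectively to executions that never abort. The machine is finitary unless it guesses natural numbers.

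**Lower bounds.** By Lemmas 3 and 4:

- $G_M$ satisfies Almost-Sure if and only if $M$ has a complete run;
- for finitary $M$, the same holds for Safe;
- $G_M$ satisfies Sure if and only if $M$ has an accepting run.

A program that simulates a Turing machine and aborts when it halts gives $\Pi^0_1$-hardness of Safe. One that accepts when it halts gives $\Sigma^0_1$-hardness of Sure.

For Almost-Sure, take a primitive recursive tree $K\subseteq\mathbb N^*$. The program guesses $n_1,n_2,\dots$ and aborts as soon as the sequence leaves $K$. It has a complete run exactly when $K$ has an infinite branch, which is a $\Sigma^1_1$-complete property [15].

**Statement 2.** Simulate a Turing machine, accept if it outputs 1, and abort if it outputs 0. These two sets of machines are recursively inseparable [15]. Lemmas 3 and 4 map them into the two classes of arenas.

**Statement 3.** We use two results of Kleene (see [15], [17]). There is an infinite computable binary tree with no computable branch. There is also a computable subtree of $\mathbb N^*$ that has infinite branches but no hyperarithmetical one. Apply the guessing program to each, guessing only bits for the first. Lemma 3 supplies solutions. A computable strategy has a recursively enumerable tree, and a hyperarithmetical strategy has a hyperarithmetical tree. In either case Lemma 4 would produce a branch of the excluded kind.

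The last assertion holds because Lemma 4 uses only the strategies $\pi^k$. ∎

A sure winning strategy needs only finite memory. Statement 2 therefore shows that restricting P1 to finite memory does not restore decidability.

We next allow *chance states*, at which a fair coin chooses between two edges. Definition 2 applies unchanged.

**Theorem 2.** *With chance states, Safe and Almost-Sure are $\Pi^0_1$-hard. This holds even if $X=R$ is a single terminal state and the observer sees the outcome of every chance move.*

*Proof.* We reduce from Safe for a deterministic arena $G$. Add two new symbols $\mathsf{go}$ and $\mathsf{stop}$, a terminal state $f$, and a P1 state $z$. For each state $s$ of $G$, add a state $\hat s$ and redirect all edges into $s$ to $\hat s$. The new arena $G'$ starts at $\hat s_0$.

The state $\hat s$ has a $\mathsf{stop}$ edge, leading to $f$ if $s$ is secret in $G$ and to $z$ otherwise. If $s$ is not terminal, $\hat s$ is a chance state and also has a $\mathsf{go}$ edge to $s$. If $s$ is terminal, $\hat s$ belongs to P1. The state $z$ has $\mathsf{stop}$ edges to $z$ and to $f$. In $G'$ we set $X=R=\{f\}$.

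Plays of $G$ correspond bijectively to plays of $G'$ that end in a state $\hat s$. The correspondence preserves and reflects equality of observations. It also identifies the strategies of the two arenas, apart from P1's behavior at $z$.

A play that reaches $f$ on its first $\mathsf{stop}$ comes from a secret play $\rho$ of $G$. Its innocent explanations are exactly the non-secret plays of $G$ with observation $O(\rho)$, followed by the edge to $z$. So a collusion-proof strategy in $G'$ gives one in $G$.

Conversely, extend a collusion-proof strategy of $G$ by a fair coin at $z$. A play that moves from $z$ to $f$ is explained by the play that stays at $z$, so the extension is collusion-proof. It reaches $f$ almost surely. ∎

### C. Decidable cases

We return to deterministic arenas and first assume that the secret is absorbing. Let $Z$ be the set of states from which Almost-Sure has a solution. Then $Z\cap X=\emptyset$, because a secret initial state is revealed immediately. We show that explanations can always be taken to run inside $Z$. This rules out the mutual dependence between branches on which $G_M$ relies.

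**Definition 6 (Covered play).** Let $U\subseteq Y\subseteq S\setminus X$ and $o\in\Omega$. The set $\mathrm{Pre}^Y_o(U)$ consists of the non-terminal $s\in Y$ such that some outgoing edge (if $s\in S_1$) or every outgoing edge (if $s\in S_2$) has observation $o$ and leads into $U$. Put $\mathrm{Pre}^Y_\varepsilon(U)=U$ and $\mathrm{Pre}^Y_{ow}=\mathrm{Pre}^Y_o\circ\mathrm{Pre}^Y_w$.

A path with states $p_0,\dots,p_n$ and observation $o_1\cdots o_n$ is *$Y$-covered* if $p_i\in\mathrm{Pre}^Y_{o_{i+1}\cdots o_n}(Y)$ for some $i$.

**Lemma 5.** *Let the secret be absorbing, and let $\mathcal T$ be a valid and live tree with any initial state. Then every play of $\mathcal T$ is $Z$-covered.*

*Proof.* A play that forces a word has a non-secret extension, so it is itself non-secret. By induction,
$$x\Vdash w\ \text{ and }\ O(x)\le v\le w\quad\Longrightarrow\quad x\Vdash v.\tag{3}$$
Call a pair $(x,v)$ *independent* if $x\Vdash v$ and $x$ forces every extension of $v$ that is forced by a prefix of $x$.

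*Claim A: if $(x,v)$ is independent, the last state of $x$ is in $Z$.*

Let $\mathcal T'$ consist of the plays $y\ge x$ in $\mathcal T$ such that every $y'$ with $x\le y'\le y$ and $|y'|\le|v|$ forces $v$. By Definition 3, this is a strategy tree rooted at $x$, and none of its plays shorter than $v$ is terminal. Below its plays of length $|v|$ it agrees with $\mathcal T$. Hence it is live.

Let $\rho\in\mathcal T'$ be secret. Then $O(\rho)$ properly extends $v$. Some prefix $g$ of $\rho$ forces $O(\rho)$ in $\mathcal T$, and by independence we may take $g\ge x$. By (3), whenever a successor of a play in $\mathcal T'$ forces $O(\rho)$, that successor is also in $\mathcal T'$. So $g$ forces $O(\rho)$ in $\mathcal T'$ as well. Thus $\mathcal T'$ is valid, and Lemmas 1 and 2 prove the claim.

*Claim B: let $(x,v)$ be independent and $|x|<|v|$. If P2 moves at $x$, then $(y,v)$ is independent for every successor $y$. If P1 moves at $x$, then $(y,v^*)$ is independent for some successor $y$ and some $v^*\ge v$.*

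Where P2 moves, each successor forces every extension of $v$ that $x$ forces. This gives the first part.

Where P1 moves, consider the words $w\ge v$ forced by $x$. For each of them, let $D(w)$ be the nonempty set of successors of $x$ that force $w$. Choose $v^*$ among these words with $|D(v^*)|$ minimal, and choose $y\in D(v^*)$. Suppose a prefix of $x$ forces some $w\ge v^*$. By independence, $x\Vdash w$. By (3), $D(w)\subseteq D(v^*)$, and minimality gives equality. So $y\Vdash w$, as required.

Now let $\rho\in\mathcal T$ and $w=O(\rho)$. Claims A and B give the following, by induction on $|w'|$: if $(x,v)$ is independent and $O(x)w'=w\le v$, then the last state of $x$ lies in $\mathrm{Pre}^Z_{w'}(Z)$. Let $g$ be the shortest prefix of $\rho$ that forces $w$. By (3), $(g,w)$ is independent. Therefore $\rho$ is $Z$-covered. ∎

Coverage can be tracked by the usual determinization of alternating automata [18]. For a path as in Definition 6, let
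$$B=\{U\subseteq Y: p_i\in\mathrm{Pre}^Y_{o_{i+1}\cdots o_n}(U)\text{ for some }i\}.$$
A path starting at $s$ begins with $B_s=\{U\subseteq Y:s\in U\}$. An edge with observation $o$ and target $s'$ changes $B$ to
$$\{U\subseteq Y: s'\in U\text{ or }\mathrm{Pre}^Y_o(U)\in B\}.$$
The path is $Y$-covered exactly when $Y\in B$.

Let $\mathcal G_Y$ be the resulting finite game on pairs $(s,B)$. In it, P1 must reach $R$ without ever visiting a pair with $s\in X$ and $Y\notin B$. Let $\Psi(Y)$ be the set of $s\notin X$ such that P1 wins $\mathcal G_Y$ from $(s,B_s)$. Coverage is monotone in $Y$, so $\Psi$ is monotone.

**Theorem 3.** *Let the arena be deterministic and the secret absorbing.*

1. *Safe has a solution if and only if P1 can avoid $X$ forever. Sure has a solution if and only if he can guarantee reaching $R$ while avoiding $X$.*
2. *$Z$ is the greatest fixed point of $\Psi$. Almost-Sure is decidable in doubly exponential time. If it has a solution, it has a finite-memory solution whose tree contains the tree of every solution.*

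*Proof.* (1) A strategy that avoids $X$ is collusion-proof. Conversely, let $\pi_1$ be collusion-proof, so that $s_0\notin X$. Suppose P1 cannot avoid $X$ within $\mathcal T(\pi_1)$. By determinacy of reachability games on finitely branching trees, some $\pi_2$ guarantees entering $X$ within a bounded time. Take a longest non-secret play in $\mathsf{Plays}(\pi_1,\pi_2)$. It has a secret successor in that set, and this successor has no explanation, which is a contradiction. So P1 can avoid $X$ within $\mathcal T(\pi_1)$. If $\pi_1$ is sure winning, so is every strategy that stays in its tree.

(2) Lemma 5 and liveness give $Z\subseteq\Psi(Z)$.

Now let $Y\subseteq\Psi(Y)$ and $s\in Y$. Let $\mathcal T_Y$ be the set of plays from $s$ that stay in P1's winning region of $\mathcal G_Y$. It is the tree of the finite-memory strategy that chooses uniformly among the edges staying in that region. From every point, this strategy reaches $R$ within a fixed number of steps with probability bounded away from zero. So it is almost-sure winning.

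Enlarging $B$ can only help P1, and every reachable pair $(s',B)$ satisfies $B\supseteq B_{s'}$. Hence every reachable pair with $s'\in Y$ is winning. Let $\rho\in\mathcal T_Y$ be secret. It is $Y$-covered, so from some prefix of $\rho$, P1 can guarantee the rest of $O(\rho)$ while visiting only states of $Y$. All plays involved are non-secret and lie in $\mathcal T_Y$. Thus $\mathcal T_Y$ is valid and $s\in Z$.

It follows that $Z$ is the greatest fixed point of $\Psi$. It is found by iterating $\Psi$ from $S\setminus X$ at most $|S|$ times. Each iteration solves a reachability game with at most $|S|\,2^{2^{|S|}}$ states.

Finally, let $\mathcal T$ be the tree of any solution. It is live, and by Lemma 5 all its plays are $Z$-covered. So all its plays stay in the winning region of $\mathcal G_Z$, that is, $\mathcal T\subseteq\mathcal T_Z$. ∎

The last result shows that Theorem 1 depends on P2 having infinitely many plans to choose from.

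**Theorem 4.** *Given a deterministic arena with any secret and a finite list of finite-memory strategies of P2, each version of Problem 1 is decidable if opacity is required only against the listed strategies.*

*Proof.* The *type* of a play records its last state and, for each listed strategy, either its memory state or the fact that the play is inconsistent with it. There are finitely many types, and each edge updates the type deterministically.

Let $\lambda$ assign a set of types to each $w\in\Omega^*$. It defines a graph on the pairs $(w,t)$ with $t\in\lambda(w)$, in which an arena edge $e$ leads from $(w,t)$ to $(wO(e),t\cdot e)$ if that pair is present. Consider the following conditions.

- The set $\lambda(\varepsilon)$ consists of the initial type, and every other pair has a predecessor.
- A pair where P2 moves has all its successors present. A pair where P1 moves has at least one.
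- For each listed strategy, if $\lambda(w)$ contains a type consistent with it, then $\lambda(w)$ contains a non-secret type consistent with it.
- For Almost-Sure and Sure, P1 can guarantee $R$ from every pair within the graph. For Sure, the graph is also finite.

Given a solution, the types of the plays in its tree with observation $w$ define such a $\lambda$. Conversely, the unfolding of such a graph is the tree of a solution, by Lemma 2 in the almost-sure case. All the conditions are expressible in monadic second-order logic over the tree $\Omega^*$, which is decidable by Rabin's theorem [19]. ∎

## IV. Examples

**Example 1.** Let P1 own $s_0$ and $m$, let P2 own $d$, and let $X=R=\{f\}$. The edges, labeled by their observations, are
$$s_0\xrightarrow{a}m,\qquad s_0\xrightarrow{a}d,\qquad m\xrightarrow{b}f,\qquad d\xrightarrow{b}s_0,\qquad d\xrightarrow{c}s_0 .$$

Moving directly to $f$ is opacity-enforcing and winning in the sense of [1], because the play through $d$ explains $ab$. Once P1's strategy is public, he must actually visit $d$ with positive probability. A fair coin at $s_0$ does this, and it is opaque against a P2 who randomizes over both her edges.

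If P2 promises always to play $c$, however, the symbol $b$ reveals the secret. Accordingly, $\mathrm{Pre}^Y_b(Y)=\emptyset$ for $Y=\{s_0,m,d\}$, and the algorithm returns $Z=\emptyset$. If the observer confuses $c$ with $b$, it returns $Z=\{s_0,d\}$ and the fair-coin strategy.

**Example 2.** Let $M$ have one state $q$, the initial rule $(\{b\},q)$, and the rules $\delta(q,a)=(\{ab\},q)$ and $\delta(q,b)=(\{ba\},q)$. With the bullets omitted, its only complete run gives
$$\#_0\,b\ \#_1\,ba\ \#_0\,ba\ \#_1\,ab\ \#_0\,ba\cdots.$$
The letters spell the Thue–Morse sequence without its first symbol. By the proof of Lemma 4, every collusion-proof strategy in the finite arena $G_M$ must allow every prefix of this aperiodic word.

P1 might try to reuse level 1 to explain the header of block 3, since the parities agree. That branch would have to wait through block 2. P2 defeats this by promising to cut at her second turn. The observer then knows that no level-2 writer is active, and the first letter of block 2 has no innocent explanation.

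## V. Conclusion and Future Work

Perfect information does not make opacity enforcement decidable once the controller's strategy is public and an opponent shares hers with the observer. For deterministic arenas with absorbing secrets, a maximally permissive almost-sure winning controller can still be synthesized whenever one exists. Allowing either non-absorbing secrets or chance moves makes the problem undecidable.

Our negative results concern exact opacity, under which a disclosure of any positive probability counts as failure. They do not settle whether the least achievable expected leakage can be approximated. We also leave open a matching lower bound for Theorem 3, and the case in which the observer sees all of P2's moves.

## References

[1] C. Shi, A. N. Kulkarni, H. Rahmani, and J. Fu, "Synthesis of opacity-enforcing winning strategies against colluded opponent," arXiv:2304.01286, 2023.

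[2] J. W. Bryans, M. Koutny, L. Mazaré, and P. Y. A. Ryan, "Opacity generalised to transition systems," *Int. J. Information Security*, vol. 7, 2008.

[3] F. Lin, "Opacity of discrete event systems and its applications," *Automatica*, vol. 47, 2011.

[4] X. Yin, "Opacity in discrete event systems: A perspective and overview," arXiv:2602.22713, 2026.

[5] Y. Tong, Z. Li, C. Seatzu, and A. Giua, "Current-state opacity enforcement in discrete event systems under incomparable observations," *Discrete Event Dynamic Systems*, vol. 28, 2018.

[6] J. Dubreil, P. Darondeau, and H. Marchand, "Supervisory control for opacity," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[7] Y. Xie, X. Yin, and S. Li, "Opacity enforcing supervisory control using nondeterministic supervisors," *IEEE Trans. Automatic Control*, vol. 67, 2022.

[8] L. Hélouët, H. Marchand, and L. Ricker, "Opacity with powerful attackers," in *Proc. WODES*, 2018.

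[9] B. Cui, Z. Ma, A. Giua, and X. Yin, "Opacity enforcing supervisory control with a priori unknown supervisors," arXiv:2604.04070, 2026.

[10] J. T. Wittbold and D. M. Johnson, "Information flow in nondeterministic systems," in *Proc. IEEE Symp. Security and Privacy*, 1990.

[11] F. Cassez, R. van der Meyden, and C. Zhang, "The complexity of synchronous notions of information flow security," arXiv:1402.0601, 2014.

[12] B. Maubert and A. Murano, "Reasoning about knowledge and strategies under hierarchical information," in *Proc. KR*, 2018.

[13] R. van der Meyden and T. Wilke, "Synthesis of distributed systems from knowledge-based specifications," in *Proc. CONCUR*, 2005.

[14] A. Saboori and C. N. Hadjicostis, "Current-state opacity formulations in probabilistic finite automata," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[15] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

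[16] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[17] P. Odifreddi, *Classical Recursion Theory*. North-Holland, 1989.

[18] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, "Alternation," *J. ACM*, vol. 28, 1981.

[19] M. O. Rabin, "Decidability of second-order theories and automata on infinite trees," *Trans. Amer. Math. Soc.*, vol. 141, 1969.
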